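# How Many Sensors Can Randomization Save? From I.I.D. Sparse Linear Feedback to Fixed Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear system can often be stabilized by reading a few randomly chosen sensors at each step. We determine how much this can save, in the worst case, over always reading the same sensors. We consider any discrete-time linear time-invariant plant under memoryless linear feedback whose sensor set and gain are i.i.d. over time. Suppose that $s$ sensors are read per step on average and that the second moment of the state decays at rate $\gamma<1$. Put $r=s/(1-\gamma)$. We prove that a constant gain on a fixed set of sensors then stabilizes the plant. The size of this set is at most (1) $r$, if the sensors are sampled independently and enter through a constant gain, (2) $er$, if they are sampled independently and the gain may depend on the sample, and (3) $4r\ln(4\max\{r,1\})$, if their activations are arbitrarily correlated. No bound depends on the dimension or the conditioning of the plant. The first is attained with equality, and the other two are optimal up to constant factors. In the first case, a randomized algorithm selects the fixed sensors and succeeds with probability one.

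## 1. Introduction

A basic question in the control of large systems is how many measurements feedback needs. Classically, one places a small set of sensors and reads them at every step. Hadach, El Hammouti, Bergou and Saoud (2025) proposed to draw a fresh random set of state coordinates at each step instead. Under a contraction assumption, they gave sufficient conditions for Asymptotic Mean-Square Stability (AMSS). In their power network example, 6 random readings per step suffice, whereas reconstructing the state takes 37 fixed measurements. They also observed that sparser sampling slows convergence.

This raises the question of how much of the saving is due to randomization. The answer matters in practice, because random sampling requires installing every sensor that might be drawn. It is also not obvious that a small fixed set must exist. Stabilization by a constant gain on given sensors is a static output feedback problem, and observability does not guarantee a solution.

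We show that the governing quantity is $r=s/(1-\gamma)$, the expected number of readings taken during one time constant of the randomized loop. Our upper bounds hold for every linear time-invariant plant and every memoryless linear strategy that is i.i.d. over time and achieves AMSS. They are proved in Appendix A. Appendix B proves the logarithmic lower bound.

The paper makes the following contributions.

- **An exact bound for randomized sparse feedback.** In the model of Hadach et al., $r$ fixed sensors always suffice, and $r$ can be necessary. The fixed set can be drawn so that it stabilizes with probability one and contains sensor $i$ with probability at most $p_i/(1-\gamma)$, where $p_i$ is its sampling probability.
- **The role of independence.** Adapting the gain to the sampled set changes this worst-case bound by at most a factor $e$. Correlating the sensors changes it to $\Theta(r\log r)$ for large $r$, with the lower bound holding for each $\gamma\in[1/2,1)$.
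- **Performance under noise.** Under white noise with nonsingular process covariance, one fixed controller matches all stationary quadratic costs of the randomized controller up to a factor $1+\eta$. The sensor bounds have the same form, with a time constant defined by the noise and an extra factor $1+1/\eta$ in $r$.

## 2. Related work

**Fixed sparse feedback.** Sparse gains are commonly designed through convex penalties (Lin, Fardad and Jovanović 2013; Polyak, Khlebnikov and Shcherbakov 2013), which do not bound the number of sensors in advance. Minimal controllability and observability are covering problems that are hard to approximate (Olshevsky 2014). Ballotta et al. (2026) survey sparsity in control.

**Random sensing and scheduling.** Stability under random measurements is studied by Sinopoli et al. (2004), Elia (2005) and Gupta et al. (2006). Siami, Olshevsky and Jadbabaie (2018) and Siami and Jadbabaie (2020) construct sparse time-varying schedules that approximate the system Gramians. Bopardikar (2017) samples a fixed sensor set that approximates the observability Gramian, at a cost logarithmic in the dimension. These Gramian guarantees are open-loop and do not produce a stabilizing static gain. We know of no earlier general bound on the number of fixed sensors in terms of a randomized feedback.

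**Sparse approximation.** Maurey's method (Pisier 1981) averages independent copies of a sparse random object to approximate its mean. It controls one squared norm, whereas a Lyapunov argument needs control in every direction. Proposition 1 below is a version of Maurey's lemma in the semidefinite order.

The closest results concern restricted invertibility and column selection (Marcus, Spielman and Srivastava 2022; Cai, Xu and Xu 2023). The cardinality bound implied by our Lemma 1 is of this known type. What we add there is control of every inclusion probability. Its proof combines the moving barrier of Batson, Spielman and Srivastava (2012), resolvent-based sampling (Lee and Sun 2015; Chkifa and Dolbeault 2024), and the pivot rule of randomly pivoted Cholesky (Chen et al. 2025).

Gains that depend on the sample require a different argument, because a sensor's contribution then depends on which others are read. For correlated sampling we use the Golden–Thompson inequality in the manner of Ahlswede and Winter (2002).

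## 3. Preliminaries

### Mathematical Notations

We write $[q]=\{1,\dots,q\}$, $\preceq$ for the semidefinite order, $\rho$ for the spectral radius and $M^+$ for the pseudoinverse. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{IJ}$. An empty determinant equals $1$. A gain is *supported on* $T$ if its columns outside $T$ vanish.

For a $q\times q$ matrix $Y\succeq0$, let $\|a\|_Y^2=a^\top Ya$. For $S\subseteq[q]$, the symmetric matrix $Y_{|S}$ is defined by
$$a^\top Y_{|S}\,a=\min\{\|a-b\|_Y^2:\ b_i=0\text{ for all }i\notin S\}.\tag{1}$$
The minimum is attained at $b_S=(Y_{SS})^+Y_{S,:}\,a$. The matrix $Y_{|S}$ increases with $Y$ and decreases with $S$. If $Y\succ0$ and $U=[q]\setminus S$, the Schur complement formula gives
$$(Y_{|S})_{UU}=\big((Y^{-1})_{UU}\big)^{-1},\tag{2}$$
and all other entries of $Y_{|S}$ vanish.

### Randomized Feedback Strategies

Consider the plant
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),$$
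with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^q$. Each coordinate of $y$ is a sensor.

A *strategy* is the feedback $u(k)=K(k)y(k)$, where the pairs $(S(k),K(k))$ are independent copies of a pair $(S,K)$. Here $S\subseteq[q]$ is the set of sensors read, $K$ is supported on $S$, and $\mathbb E\|K\|^2<\infty$. Let $c_i$ be the indicator of $i\in S$, and let $p_i=\mathbb Ec_i$. We distinguish three scenarios of increasing generality.

1. **Independent sampling, constant gain.** The $c_i$ are independent and $K=K_0\operatorname{Diag}(c_1,\dots,c_q)$ for a constant $K_0$.
2. **Independent sampling, arbitrary gain.** The $c_i$ are independent, and $K$ may depend on $S$ in any way.
3. **Correlated sampling.** The law of $(S,K)$ is otherwise unrestricted.

Both strategies of Hadach et al. belong to Scenario 1 with $C=I_n$, since their factors $1/p_i$ can be absorbed into $K_0$.

## 4. Problem Formulation

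**Definition 1.** The *expected sparsity* of a strategy is $s=\mathbb E|S|=\sum_ip_i$.

**Definition 2.** The *mean-square rate* of a strategy is
$$\gamma=\lim_{k\to\infty}\Big(\max_{\|x(0)\|_2=1}\mathbb E\|x(k)\|_2^2\Big)^{1/k}.$$

The second moment of the state evolves under the linear map
$$\mathcal L(X)=\mathbb E\big[(A+BKC)X(A+BKC)^\top\big].$$
It is standard that $\gamma=\rho(\mathcal L)$ and that AMSS is equivalent to $\gamma<1$ (Costa, Fragoso and Marques 2005).

> **Problem 1.** Suppose that a plant admits a strategy with expected sparsity $s$ and rate $\gamma<1$. How many fixed sensors are needed, in the worst case, to stabilize it with a constant gain?

The answers for the three scenarios involve the functions
$$\varphi_1(r)=r,\qquad \varphi_2(r)=er,\qquad \varphi_3(r)=4r\ln\big(4\max\{r,1\}\big).$$

## 5. Main Results

A randomized loop already tolerates the variance of its own gain. Our approach is to exchange this variance for the bias of a fixed sparse gain. Given $Y\succeq0$, put
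$$\bar K=\mathbb EK,\qquad V=\mathbb E\big[(K-\bar K)Y(K-\bar K)^\top\big].$$
For $T\subseteq[q]$, let $K_T$ be the gain supported on $T$ with
$$(K_T)_{:,T}=\bar K\,Y_{:,T}\,(Y_{TT})^+.\tag{3}$$
It applies the mean gain to the least-squares estimate of $y$ from $y_T$. Gains of this form go back to Kosut (1970). The difficulty is the choice of $T$.

**Proposition 1.** *Consider a strategy in Scenario $j\in\{1,2,3\}$, a matrix $Y\succeq0$ and $\varepsilon\in(0,1)$. There is a set $T$ with $|T|\le\varphi_j(s/\varepsilon)$ such that*
$$(\bar K-K_T)Y(\bar K-K_T)^\top\preceq\frac{\varepsilon}{1-\varepsilon}\,V.\tag{4}$$
*In Scenario 1, there is a random set $T$ that satisfies (4) with probability one and has $\mathbb P(i\in T)\le p_i/\varepsilon$ for all $i$.*

Applying this to a Lyapunov matrix of the randomized loop gives our main theorem.

**Theorem 1.** *Let $(A,B,C)$ be any plant. Suppose that a strategy in Scenario $j$ has expected sparsity $s$ and rate $\gamma<1$. Let $\beta\in(\gamma,1]$. Then there are a set $T$ and a constant gain $K'$ supported on $T$ with*
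$$\rho(A+BK'C)^2<\beta,\qquad |T|\le\varphi_j\Big(\frac{s}{1-\gamma/\beta}\Big).$$
*In Scenario 1, there is moreover a probability distribution on the sets that support a gain with $\rho(A+BK'C)^2<\beta$, under which*
$$\mathbb P(i\in T)\le\frac{p_i}{1-\gamma/\beta}\qquad\text{for all }i.$$
*Hence, for any sensor costs $w_i\ge0$, one such set has cost at most $\sum_iw_ip_i/(1-\gamma/\beta)$.*

Taking $\beta=1$ gives the upper bounds for Problem 1. It also limits how fast any sparse strategy can converge.

**Corollary 1.** *Let $k^\star\ge1$ be the least number of fixed sensors that support a stabilizing constant gain. Every strategy in Scenario 1 has $\gamma\ge1-s/k^\star$. Every strategy in Scenario 2 has $\gamma\ge1-es/k^\star$.*

In Scenario 1 the construction is explicit. Assume that $C$ has full row rank, as it does for state measurements. Choose $\gamma_1\in(\gamma,\beta)$ and solve the linear equation
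$$X=I_n+\gamma_1^{-1}\mathcal L(X).\tag{5}$$
Then run Algorithm 1 with $Y=CXC^\top$ and $\varepsilon=1-\gamma_1/\beta$. Its output satisfies $\rho(A+BK_TC)^2<\beta$ with probability one, and $\mathbb E|T|\le s/\varepsilon$.

> **Algorithm 1: Compute a fixed sensor set and its gain**
>
> **Input:** $Y\succ0$, the mean gain $\bar K$, the probabilities $p_i$, and $\varepsilon\in(0,1)$.
>
> 1. Set $U=\{i:p_i<1\}$ and $d_i=p_i/((1-p_i)Y_{ii})$ for $i\in U$. On this initial index set, define $H(\sigma)=(Y^{-1})_{UU}+(1-\sigma)\operatorname{Diag}(d_i)$. Set $\sigma=0$ and $t=1/\varepsilon$.
> 2. Draw $\omega$ uniformly from $(0,1)$. If $\det H(\sigma')_{UU}>\omega\det H(\sigma)_{UU}$ for all $\sigma'\in[\sigma,t]$, go to Step 5.
> 3. Otherwise, advance $\sigma$ to the first $\sigma'$ at which equality holds.
> 4. Let $G=(H(\sigma)_{UU})^{-1}$. Remove from $U$ an index $j$ drawn with probability proportional to $d_jG_{jj}$. Go to Step 2.
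> 5. **Return** $T=[q]\setminus U$ and the gain $K_T$ in (3).

**Remark 1 (The designs of Hadach et al.).** Let $C=I_n$, and let $\hat K$ be a gain with $\delta=1-\|A+B\hat K\|^2>0$. Let $a_i$ be the squared norm of column $i$ of $B\hat K$. Their Proposition 3 implies that the feedback $\hat K\operatorname{Diag}(c_i/p_i)$ has
$$\gamma\le1-\delta+\max_i a_i(1-p_i)/p_i.$$
Their thresholds are $p_i^\star=a_i/(a_i+\delta)$. Discard the sensors with $a_i=0$ and take $p_i=a_i/(a_i+\delta/2)\le2p_i^\star$. Then $\gamma\le1-\delta/2$, so at most $4\sum_ip_i^\star/\delta$ fixed states suffice.

**Remark 2 (Actuators and dynamic controllers).** Transposing the closed loop replaces $\mathcal L$ by its adjoint. Theorem 1 therefore also holds for randomly selected actuators.

A linear time-invariant dynamic controller driven by independently sampled outputs is a Scenario 1 strategy for an augmented plant. Giving the controller states probability $1$ and cost $0$ yields a stabilizing controller of the same order on at most $s/(1-\gamma)$ fixed sensors.

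**Remark 3 (The i.i.d. assumption).** The theorem does not extend to arbitrary schedules. For $A=2I_n$ and $B=C=I_n$, resetting the coordinates in turn reaches zero in $n$ steps with one reading per step. A constant gain needs all $n$ sensors.

### Noisy systems

Now add white noise with covariance $W\succ0$ to the state equation, and white noise with covariance $R\succeq0$ to $y$. The noises have mean zero and are independent of each other and of the strategy.

**Theorem 2.** *Consider a strategy in Scenario $j$ with $\gamma<1$ and stationary state covariance $X$. Let $\tau=\rho(W^{-1}X)$ and $\eta>0$. There is a stabilizing constant gain supported on at most*
$$\varphi_j\big((1+1/\eta)\,\tau s\big)$$
*sensors with the following property. For all matrices $F,G$, the stationary covariance of $Fx+Gu$ under this gain is at most $1+\eta$ times its value under the strategy, in the semidefinite order.*

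## 6. Worst-Case Examples

Both examples use $C=I_n$, so the sensors are the state coordinates.

### Decoupled integrators

Fix $n\ge1$ and $\gamma\in[0,1)$. Take $A=B=I_n$, $K_0=-I_n$, and independent sampling with $p_i=1-\gamma$. Each coordinate is reset when it is read, so $\mathbb E\|x(k)\|_2^2=\gamma^k\|x(0)\|_2^2$. Thus $r=s/(1-\gamma)=n$.

A constant gain with a zero column leaves an eigenvalue at $1$, so $k^\star=n=r$. The bound $\varphi_1$ is therefore exact, and $\varphi_2$ is optimal up to the factor $e$.

### Correlated sensors

**Theorem 3.** *Let $\gamma\in[1/2,1)$ and $r=2^{\ell+1}$, where $\ell\ge2$ is an integer. There are a plant with $C=I_n$ and a correlated strategy $K=K_0\operatorname{Diag}(c_i)$, with rate $\gamma$ and expected sparsity $(1-\gamma)r$, such that*
$$k^\star>\frac r4\log_2\frac r2.$$

In this plant, the sensors form groups, and a group is useful only when more than half of it is read. A random strategy can cover the unstable modes fractionally with such groups. A fixed design must cover them completely.

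By Corollary 1, every independent strategy with rate at most $\gamma$ on this plant reads at least $\ell/(4e)$ times as many sensors as the correlated one. Correlation can therefore outperform independent sampling by an unbounded factor.

## 7. Conclusion

For memoryless linear feedback that is i.i.d. over time, the number of readings per time constant bounds the number of fixed sensors needed for stabilization. The worst case is exactly $r$ for independent sampling with a constant gain, of order $r$ for independent sampling with arbitrary gains, and of order $r\log r$ for correlated sampling.

Two points remain open in Scenario 2. We only know that the best constant lies in $[1,e]$, and our proof does not give an efficient way to find the set.

## Appendix A

Throughout this appendix, $\theta=1-\varepsilon$. We first prove two selection lemmas.

### Selection with prescribed probabilities

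**Lemma 1.** *Let $H_0\succ0$, $D=\operatorname{Diag}(d_i)\succeq0$ and $t\ge0$. Run Steps 2–4 of Algorithm 1 with $H(\sigma)=H_0-\sigma D$, starting from $\sigma=0$ and the full index set. The final set $U$ satisfies $H(t)_{UU}\succ0$ (vacuously if $U$ is empty), and*
$$\mathbb P(i\notin U)\le t\,d_i\,(H_0^{-1})_{ii}\qquad\text{for all }i.$$

*Proof.* Every round except the last removes an index, so the procedure terminates. The matrix $H(\sigma)_{UU}$ is initially positive definite. Its determinant stays positive while $\sigma$ advances, including on the last interval up to $t$. Removing an index preserves positive definiteness. This proves the first claim.

We prove the second claim by induction on the size of $H_0$. Put
$$\psi(\sigma)=\frac{\det H(\sigma)}{\det H_0},\qquad G(\sigma)=H(\sigma)^{-1}.$$
Let $t^*$ be the smaller of $t$ and the first positive zero of $\psi$, with $t^*=t$ if there is no such zero. On $[0,t^*)$,
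$$\psi'=-\psi\sum_jd_jG_{jj},\qquad G_{ii}'=\sum_jd_jG_{ij}^2.\tag{6}$$
The probability of no removal by time $\sigma$ is $\psi(\sigma)$. Hence the first removal occurs at time $\sigma$ and removes $j$ with density $\psi\,d_jG_{jj}$.

After that removal, the remaining time is $t-\sigma$. The inverse of the remaining matrix has diagonal entries $G_{ii}-G_{ij}^2/G_{jj}$, an expression that vanishes when $i=j$. The induction hypothesis and (6) give
$$
\begin{aligned}
\mathbb P(i\notin U)
&\le d_i\int_0^{t^*}\psi\Big[G_{ii}+(t-\sigma)\sum_jd_j\big(G_{ii}G_{jj}-G_{ij}^2\big)\Big]d\sigma\\
&=-d_i\int_0^{t^*}\frac{d}{d\sigma}\big[(t-\sigma)\,\psi\,G_{ii}\big]\,d\sigma\\
&\le t\,d_i\,G_{ii}(0).
\end{aligned}
$$
The last step uses $(t-\sigma)\psi G_{ii}\ge0$ on $[0,t^*)$. ∎

### Selection against a random set

**Lemma 2.** *Let $Y\succ0$ and $\varepsilon\in(0,1)$. Let $S\subseteq[q]$ be random with $\mathbb E|S|=s$, and put $\bar Y=\mathbb EY_{|S}$. Call $T$ good if $\theta Y_{|T}\preceq\bar Y$.*

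*(a) If the indicators $c_i$ are independent, some good set has size at most $\varphi_2(s/\varepsilon)$.*

*(b) In general, some good set has size at most $\varphi_3(s/\varepsilon)$.*

*Proof.* We may assume $\mathbb P(S=\emptyset)>0$, so that $\bar Y\succ0$. Indeed, delete each element of $S$ independently with probability $\nu>0$. This preserves independence and does not increase $s$. There are finitely many sets, so one of them works along a sequence $\nu\to0$, and it is good in the limit.

Define $N_T=\bar Y^{-1/2}Y_{|T}\bar Y^{-1/2}$. Then $\mathbb EN_S=I$, the matrix $N_T$ decreases with $T$, and $T$ is good exactly when $\theta N_T\preceq I$. Moreover,
$$N_T\text{ has }|T|\text{ zero eigenvalues, and all its other eigenvalues are at least }1.\tag{7}$$
To see this, let $U=[q]\setminus T$. By (2), the nonzero eigenvalues are those of $((Y^{-1})_{UU})^{-1}(\bar Y^{-1})_{UU}$. They are at least $1$ because $\bar Y\preceq Y$.

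*(a)* For symmetric $H$, let $f(H)=\det H$ if $H\succ0$, and $f(H)=0$ otherwise. We claim that $z\mapsto f(H+zM)$ is convex whenever $M\succeq0$. If this function is not identically zero, choose $z_0$ with $H_*=H+z_0M\succ0$. Let $\mu_1,\dots,\mu_q\ge0$ be the eigenvalues of $H_*^{-1/2}MH_*^{-1/2}$. Then
$$f(H+zM)=\det H_*\prod_{i=1}^q\max\{0,\,1+(z-z_0)\mu_i\}.$$
A product of nonnegative, nondecreasing convex functions is convex, which proves the claim.

Put $H_i=\mathbb E[I-\theta N_S\mid c_1,\dots,c_i]$, so that $H_0=\varepsilon I$. By independence,
$$H_i=H_{i-1}+(c_i-p_i)M_i,$$
where
$$M_i=\theta\,\mathbb E\big[N_{S\setminus\{i\}}-N_{S\cup\{i\}}\mid c_1,\dots,c_{i-1}\big]\succeq0.$$
Applying Jensen's inequality to each $c_i$ in turn gives
$$\mathbb Ef(I-\theta N_S)\ge f(\varepsilon I)=\varepsilon^q.$$
On the other hand, (7) gives $f(I-\theta N_S)\le\varepsilon^{q-|S|}\mathbf 1_{\{S\text{ good}\}}$.

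Let $k$ be the least size of a good set. It exists because $[q]$ is good. Then
$$1\le\mathbb E\big[\varepsilon^{-|S|}\mathbf 1_{\{S\text{ good}\}}\big]\le e^{-k}\,\mathbb E\Big(\frac e\varepsilon\Big)^{|S|}\le e^{-k}\prod_i\Big(1+\frac{ep_i}{\varepsilon}\Big)\le e^{-k+es/\varepsilon}.$$
Thus $k\le es/\varepsilon$.

*(b)* We use three standard facts (Bhatia 1997): the matrix logarithm is operator monotone, the map $H\mapsto\operatorname{tr}e^H$ is monotone, and $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for symmetric $H,H'$. If $0\prec N\preceq P$ and $N\preceq Q$, they give, for every integer $k\ge1$,
$$\operatorname{tr}N^{k+1}\le\operatorname{tr}\exp(k\log P+\log Q)\le\operatorname{tr}(P^kQ).$$
By continuity, $\operatorname{tr}N^{k+1}\le\operatorname{tr}(P^kQ)$ also holds when $N\succeq0$.

Let $S_1,S_2,\dots$ be independent copies of $S$, and let $T_k=S_1\cup\dots\cup S_k$. Take $N=N_{T_{k+1}}$, $P=N_{T_k}$ and $Q=N_{S_{k+1}}$. Since $Q$ is independent of $P$ and has mean $I$, induction gives
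$$\mathbb E\operatorname{tr}N_{T_k}^k\le q.$$
By (7),
$$\operatorname{tr}N_{T_k}^k\ge q-|T_k|+(\theta^{-k}-1)\mathbf 1_{\{T_k\text{ not good}\}}.$$
Therefore
$$(\theta^{-k}-1)\,\mathbb P(T_k\text{ not good})\le\mathbb E|T_k|\le ks.$$

Put $r=s/\varepsilon$, $\bar r=\max\{r,1\}$, $k=\lceil2\ln(2\bar r)/\varepsilon\rceil$ and $z=k\varepsilon$. Then $2\ln(2\bar r)\le z\le2\ln(4\bar r)$, and
$$\theta^{-k}-1\ge e^z-1\ge ze^{z/2}\ge2\bar rz\ge2ks.$$
So $T_k$ is good with probability at least $1/2$. Some good outcome consequently has size at most $2ks=2rz\le\varphi_3(r)$. ∎

### Proof of Proposition 1

By (1) and (3), the left side of (4) equals $\bar KY_{|T}\bar K^\top$. This increases with $Y$, while $V$ is continuous in $Y$. A set that violates (4) for $Y$ therefore also violates it for $Y+\nu I$ when $\nu>0$ is small. Since there are finitely many sets, it suffices to treat $Y\succ0$.

*Scenario 1.* Put $P=\operatorname{Diag}(p_i)$ and $Q=\operatorname{Diag}(p_i(1-p_i)Y_{ii})$. Independence gives
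$$\bar K=K_0P,\qquad V=K_0QK_0^\top.$$
Let $U_0=\{i:p_i<1\}$, and let $D=\operatorname{Diag}(d_i)$ be as in Algorithm 1. Apply Lemma 1 with
$$H_0=(Y^{-1})_{U_0U_0}+D,\qquad t=1/\varepsilon.$$
The final set $U$ satisfies $(Y^{-1})_{UU}\succ(\theta/\varepsilon)D_{UU}$. For $T=[q]\setminus U$, equation (2) then gives
$$D_{UU}^{1/2}(Y_{|T})_{UU}D_{UU}^{1/2}\preceq\frac\varepsilon\theta I.$$
Multiply on both sides by $Q_{UU}^{1/2}$ and use $d_iQ_{ii}=p_i^2$. Since $Y_{|T}$ vanishes outside $U\times U$, we obtain $PY_{|T}P\preceq(\varepsilon/\theta)Q$. This implies (4).

It remains to bound the inclusion probabilities. For $i\in U_0$, let $g_i$ be the $i$-th diagonal entry of $((Y^{-1})_{U_0U_0})^{-1}$. By (2), $g_i\le Y_{ii}$. Dropping all entries of $D$ except $d_i$ can only increase $H_0^{-1}$. The rank-one inversion formula therefore gives
$$d_i(H_0^{-1})_{ii}\le\frac{d_ig_i}{1+d_ig_i}\le\frac{d_iY_{ii}}{1+d_iY_{ii}}=p_i.$$
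Lemma 1 yields $\mathbb P(i\in T)\le p_i/\varepsilon$. This also holds when $p_i=1$. In particular, some outcome has $|T|\le s/\varepsilon$.

*Scenarios 2 and 3.* By Lemma 2, it suffices to show that every good set $T$ satisfies (4). Fix $v\in\mathbb R^m$ and put
$$h=(\bar K-K_T)^\top v,\qquad a=\bar K^\top v+\frac\theta\varepsilon h=K_T^\top v+\frac1\varepsilon h.$$
The vector $K_T^\top v$ is supported on $T$, and $h$ is $Y$-orthogonal to all vectors supported on $T$. Hence
$$a^\top Y_{|T}\,a=\|h\|_Y^2/\varepsilon^2.$$
The vector $K^\top v$ is supported on $S$, so (1) gives
$$a^\top\bar Ya\le\mathbb E\|a-K^\top v\|_Y^2=\frac{\theta^2}{\varepsilon^2}\|h\|_Y^2+v^\top Vv.$$
Since $\theta Y_{|T}\preceq\bar Y$, it follows that
$$v^\top Vv\ge\frac{\theta-\theta^2}{\varepsilon^2}\|h\|_Y^2=\frac\theta\varepsilon\|h\|_Y^2.$$
This is (4). ∎

### Proof of Theorem 1

We first record a consequence of (4). Suppose that $Y=CXC^\top$ with $X\succeq0$. For any $F,G$ of compatible sizes, write
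$$M=F+GKC,\qquad \bar M=\mathbb EM,\qquad M_T=F+GK_TC.$$
Since $\theta+\varepsilon=1$, convexity of quadratic forms and (4) give
$$
\begin{aligned}
M_TXM_T^\top
&\preceq\frac1\theta\bar MX\bar M^\top+\frac1\varepsilon G(\bar K-K_T)Y(\bar K-K_T)^\top G^\top\\
&\preceq\frac1\theta\big(\bar MX\bar M^\top+GVG^\top\big)
=\frac1\theta\,\mathbb E[MXM^\top].
\end{aligned}\tag{8}
$$

Now fix $\gamma_1\in(\gamma,\beta)$. Equation (5) has the solution
$$X=\sum_{k\ge0}\gamma_1^{-k}\mathcal L^k(I_n)\succ0,$$
and $\mathcal L(X)\prec\gamma_1X$. Apply Proposition 1 with $Y=CXC^\top$ and $\theta=\gamma_1/\beta$. With $F=A$ and $G=B$, inequality (8) gives $M_TXM_T^\top\prec\beta X$. Therefore
$$\rho(A+BK_TC)^2<\beta,\qquad |T|\le\varphi_j\Big(\frac{s}{1-\gamma_1/\beta}\Big).$$

The family of sets that support a gain $K'$ with $\rho(A+BK'C)^2<\beta$ is finite and does not depend on $\gamma_1$. Letting $\gamma_1\downarrow\gamma$ proves the size bound. In Scenario 1, the distributions given by Proposition 1 are supported on this family. Any limit point of them has the stated inclusion probabilities. The cost bound follows by taking expectations. ∎

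### Proof of Theorem 2

Since $X\succeq W$, we have $\tau\ge1$. Put
$$\varepsilon=\frac{\eta}{(1+\eta)\tau},\qquad \kappa=\theta(1+\eta)=1+\eta-\frac\eta\tau\ge1.$$
Let $\hat X=\operatorname{Diag}(X,R)$ and $\hat C=[\,C\ \ I\,]$. Apply Proposition 1 with $Y=\hat C\hat X\hat C^\top$. The resulting set has the stated size.

For $\hat M=[\,A\ \ 0\,]+BK\hat C$, stationarity reads
$$\mathbb E[\hat M\hat X\hat M^\top]=X-W.$$
Define $\hat M_T$ in the same way with $K_T$. Using $\operatorname{Diag}(\kappa X,R)\preceq\kappa\hat X$, inequality (8) and $X\preceq\tau W$, we obtain
$$\hat M_T\operatorname{Diag}(\kappa X,R)\hat M_T^\top+W\preceq(1+\eta)(X-W)+W\preceq\kappa X.$$
Since $W\succ0$, the fixed loop is stable and its stationary state covariance is at most $\kappa X$.

The joint covariance of its state and the current measurement noise is thus at most $\kappa\hat X$. Applying (8) to $[\,F\ \ 0\,]+GK\hat C$ gives the claim, with factor $\kappa/\theta=1+\eta$. ∎

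### On the complexity of the algorithm

Equation (5) is a linear system. Each round of Algorithm 1 requires one generalized eigendecomposition and one inversion, of cost $O(q^3)$, and the solution of one monotone scalar equation. The expected number of rounds is at most $1+s/\varepsilon$. By Markov's inequality, a run returns at most $2s/\varepsilon$ sensors with probability at least $1/2$.

## Appendix B

This appendix proves Theorem 3. We use the standard integrality-gap example for set cover (Vazirani 2001). Covering problems were encoded in linear systems by Olshevsky (2014). Here we must also rule out every constant gain, however large, that uses only parts of the sensor groups.

### The plant

Put $b=2^{\ell-1}$ and $m=2b-1$. Index the $m$ inputs by $\mathcal U=\mathbb F_2^\ell\setminus\{0\}$. For $j\in\mathcal U$, let
$$\mathcal U_j=\{a\in\mathcal U:a\cdot j=1\}.$$
Each $\mathcal U_j$ has $b$ elements, and each $a$ belongs to $b$ of these sets. Any family of at most $\ell-1$ of them misses some $a_0\in\mathcal U$, because $\ell-1$ homogeneous linear equations in $\mathbb F_2^\ell$ have a nonzero solution.

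Set
$$\pi=2(1-\gamma),\qquad \kappa=\frac{\pi b}{m},\qquad \lambda=\sqrt{\frac{\gamma}{1-\kappa}},\qquad L=(2m+1)2^{\ell bm}.$$
Then $\pi\le1$ and $1-\gamma<\kappa<1$, so $\lambda>1$. Consider $m$ unstable modes together with a register of past inputs:
$$\xi(k+1)=\lambda\xi(k)+u(k),\qquad h(k)=\big(u(k-1),\dots,u(k-L)\big).$$
This defines a pair $(A_0,B_0)$ with state $\zeta=(\xi,h)$ of dimension $n_0=m(L+1)$.

Let $v_1,\dots,v_{mL}$ be a basis of $\mathbb R^{mL}$, and let $\delta>0$. Both are chosen below. Label $mb$ distinct basis vectors as $v_{j,a}$, for $j\in\mathcal U$ and $a\in\mathcal U_j$.

Let $\Gamma$ be the $b\times b$ Hilbert matrix, indexed by an enumeration of $\mathcal U_j$. All its minors are nonzero, so any $b$ rows of $\begin{bmatrix}I\\ \Gamma\end{bmatrix}$ are linearly independent. Define two types of measurements:
$$\langle v_i,h\rangle\quad(1\le i\le mL),$$
$$\delta\xi_a+\sum_{a'\in\mathcal U_j}\Gamma_{aa'}\langle v_{j,a'},h\rangle\quad(j\in\mathcal U,\ a\in\mathcal U_j).$$
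*Group $j$* consists of the $b$ measurements $\langle v_{j,a},h\rangle$ and the $b$ measurements of the second type with index $j$. The groups are disjoint. Group $j$ determines $\xi_a$ linearly for every $a\in\mathcal U_j$.

Together, the measurements form an injective linear map $\Phi:\mathbb R^{n_0}\to\mathbb R^n$, where $n=mL+mb$. The plant is
$$A=\Phi A_0\Phi^+,\qquad B=\Phi B_0,\qquad C=I_n.$$
For every gain $K$, the matrix $A+BK$ maps into the range of $\Phi$, and
$$(A+BK)\Phi=\Phi(A_0+B_0K\Phi).$$
After one step, its state coordinates are therefore exactly the measurements above.

### The randomized strategy

With probability $\pi$, choose $j\in\mathcal U$ uniformly and read group $j$. Apply $u_a=-\lambda\xi_a$ for $a\in\mathcal U_j$, and set the other inputs to zero. With probability $1-\pi$, read nothing and apply $u=0$. Since the groups are disjoint, this strategy has the form $K_0\operatorname{Diag}(c_i)$.

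Each $\xi_a$ is reset with probability $\kappa$, so its second moment is multiplied by $\lambda^2(1-\kappa)=\gamma$ at each step. The register holds finitely many past inputs, and $|u_a|\le\lambda|\xi_a|$. Hence the mean-square rate is $\gamma$. The expected sparsity is $2b\pi=(1-\gamma)r$.

### Fixed sets of at most $\ell b$ sensors

Fix $T$ with $|T|\le\ell b$. Call a group *heavy* if $T$ contains more than $b$ of its sensors. At most $\ell-1$ groups are heavy, so some $a_0$ belongs to none of their sets $\mathcal U_j$.

In each heavy group, replace the sensors of $T$ by the $b$ measurements of the first type. The resulting set $T'$ has $q'\le\ell b$ elements, with at most $b$ in each group. Every measurement in $T$ is a linear combination of those in $T'$ and of the $\xi_a$ with $a\ne a_0$. Every feedback supported on $T$ can thus be written
$$u=F\xi+G(Zh+\delta E\xi),\qquad F_{:,a_0}=0,$$
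where $Zh+\delta E\xi$ lists the measurements in $T'$.

Here $Z=\Lambda[v_1\cdots v_{mL}]^\top$, and the matrices $\Lambda$ and $E$ depend only on $T$. By the choice of $\Gamma$, the matrix $\Lambda$ has full row rank.

Split $Z=[Z_1\cdots Z_L]$ into blocks of $m$ columns, and put
$$Z(z)=\sum_{k=1}^LZ_kz^k,\qquad P(z)=(1-\lambda z)I_m-zF,\qquad N_\delta(z)=(1-\lambda z)Z(z)+\delta zE.$$
Let $A_{\rm cl}$ be the closed-loop matrix for $\zeta$. We have $\det(I-zA_0)=(1-\lambda z)^m$. The blocks of $z(I-zA_0)^{-1}B_0$ are $\frac{z}{1-\lambda z}I_m,\ zI_m,\dots,z^LI_m$. The matrix determinant lemma gives
$$\chi(z):=\det(I-zA_{\rm cl})=\det\big(P(z)-GN_\delta(z)\big)=\det\begin{bmatrix}P(z)&G\\N_\delta(z)&I_{q'}\end{bmatrix}.$$
Laplace expansion along the last $q'$ rows yields
$$\chi(z)=\sum_{I,J}\alpha_{IJ}(z)\det N_\delta(z)_{IJ}.\tag{9}$$
The sum is over $I\subseteq[q']$ and $J\subseteq\mathcal U$ with $|I|=|J|$. Each $\alpha_{IJ}$ is, up to sign, a maximal minor of $[\,P(z)\ \ G\,]$, so it has degree at most $m$. Also $\alpha_{\emptyset\emptyset}=\det P$.

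### Choice of the basis

Regard (9) as a linear map $\mathcal M_{T,\delta}$ from arbitrary tuples $(\alpha_{IJ})$ of polynomials of degree at most $m$ to polynomials. This map does not depend on the gains $F,G$. We claim that the basis can be chosen so that $\mathcal M_{T,0}$ is injective for every $T$ with $|T|\le\ell b$.

Fix $T$, and for the moment allow arbitrary vectors $v_i$. Since $\Lambda$ has full row rank, they can produce any matrix $Z$. Enumerate the entries of $Z(z)$ by $\nu=0,\dots,q'm-1$, and make entry $\nu$ equal to
$$z^{(2m+1)2^\nu}.$$
These exponents lie between $1$ and $L$, as required.

Each term of each minor of $Z(z)$ is then $\pm z^{(2m+1)k}$, where the binary digits of $k$ record the entries used. No value of $k$ occurs twice among all the minors. In (9) with $\delta=0$, the minor $\det Z(z)_{IJ}$ is multiplied by $(1-\lambda z)^{|I|}\alpha_{IJ}(z)$, which has degree at most $2m$. Different terms therefore occupy disjoint ranges of degrees, so $\mathcal M_{T,0}$ is injective.

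It follows that some maximal minor of $\mathcal M_{T,0}$ is a nonzero polynomial in the entries of the $v_i$. There are finitely many sets $T$. Choose the $v_i$ outside the zero sets of these polynomials and of $\det[v_1\cdots v_{mL}]$. This proves the claim.

By continuity, for fixed norms on the coefficients, there are $c,\delta_0>0$ such that
$$\|\alpha\|\le c\,\|\mathcal M_{T,\delta}\,\alpha\|\tag{10}$$
for all these $T$, all tuples $\alpha$ and all $0<\delta\le\delta_0$.

### Choice of $\delta$

Suppose that a gain supported on $T$ stabilizes the plant. Then
$$\chi(z)=\prod_{i=1}^{n_0}(1-\mu_iz)\qquad\text{with all }|\mu_i|<1.$$
Consequently, the coefficients of $\chi$ are bounded by $2^{n_0}$, and
$$|\chi(1/\lambda)|\ge(1-1/\lambda)^{n_0}.\tag{11}$$
By (10), the coefficients of all the $\alpha_{IJ}$ are bounded independently of $T$, of the gain and of $\delta\le\delta_0$.

Now evaluate (9) at $z=1/\lambda$. The term with $I=J=\emptyset$ equals $\det(-F/\lambda)$, which is zero because $F$ has a zero column. Every other term contains a nonempty minor of $N_\delta(1/\lambda)=\delta E/\lambda$. Hence
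$$|\chi(1/\lambda)|\le c'\delta,$$
where $c'$ does not depend on $T$, the gain or $\delta$. For small enough $\delta$, this contradicts (11).

With such a $\delta$, every stabilizing constant gain uses more than $\ell b=\frac r4\log_2\frac r2$ sensors. ∎
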